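\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Change points in pure birth processes; a short proof of a corrected
inequality on the stochastic intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rates of a pure birth process increase at an unobserved random time.
De Santis and Spizzichino stated that, for a given number of arrivals in a given
interval, later arrivals never give a smaller stochastic intensity. We show that
this is false in general. A few lines of Bayes' formula prove it, for every law of
the change point, when the gap between the two rates is nondecreasing in the number
of arrivals. Except when the intensity is trivially constant, no weaker condition
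on the rates suffices for all laws. We also find the exact condition for each
fixed law.
\end{abstract}

\noindent MSC \textit{subject classification}: 60G55, 60J27, 60K10, 90B25.

\section{Introduction}

Let $U$ be an unobserved random time with values in $(0,\infty)$ and distribution
function $G$, and put $\overline G=1-G$. Let $\{N_t\}_{t\ge0}$ be a counting process
with arrival times $T_1<T_2<\cdots$. Given $U=u$, it is a pure birth process
started at $0$, whose rate in state $j$ is $\lambda_0(j)$ up to time $u$ and
$\lambda_1(j)$ afterwards. This is the \emph{conditionally pure birth} (CPB) process
of De Santis and Spizzichino \cite{DS}. As they do, we assume throughout that
\begin{equation}\label{rates}
\lambda_1(j)\ge\lambda_0(j)>0,\qquad j=0,1,\dots
\end{equation}
The gaps and the ratios of the rates are denoted by
\[
d_j=\lambda_1(j)-\lambda_0(j)\ge0,\qquad r_j=\lambda_1(j)/\lambda_0(j)\ge1 .
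\]

A \emph{history} with $k$ arrivals in $[0,t]$ is an observation
\[
h_t=\{T_1=t_1,\dots,T_k=t_k,\ T_{k+1}>t\},\qquad 0<t_1<\dots<t_k<t ,
\]
and the stochastic intensity after this observation is
\begin{equation}\label{mu}
\mu_t(h_t)=\lambda_0(k)+d_k\,P(U\le t\mid h_t).
\end{equation}
For two histories with the same $k$ and $t$, the notation $h''_t\unrhd h'_t$ means
that $t''_i\ge t'_i$ for all $i$. For fixed $k\ge1$ and $t>0$ we study the property
\begin{equation}\label{M}
h''_t\unrhd h'_t\quad\Longrightarrow\quad\mu_t(h''_t)\ge\mu_t(h'_t).\tag{M}
\end{equation}
If $d_k=0$ or $G(t)=1$, then \eqref{mu} does not depend on the arrival times and
\eqref{M} is trivial.

Theorem 1 of \cite{DS} asserts that \eqref{rates} alone implies
\eqref{M}.\footnote{Statements and numbers quoted from \cite{DS} are those of the
arXiv version. The text of the journal version has not been compared with it.}
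\emph{That assertion is false, so it cannot be proved as stated.}
Example~\ref{counter} refutes it with one arrival and an exponential change point.
The following result replaces it.

\begin{theorem}\label{main}
Assume \eqref{rates}, and fix $k\ge1$ and $t>0$.
\begin{itemize}
\item[a)] Property \eqref{M} holds for every $G$ if
\begin{equation}\label{gaps}
d_0\le d_1\le\dots\le d_k .
\end{equation}
\item[b)] If $d_k>0$ and \eqref{gaps} fails, then \eqref{M} fails for every
exponential $G$ with a sufficiently large rate.
\end{itemize}
\end{theorem}

For a particular $G$, property \eqref{M} may hold without \eqref{gaps}. The next
result identifies all the nontrivial cases in which the assertion of \cite{DS} is
true. Let $g$ be the density of the absolutely continuous part of $G$, and put
\[
H(s)=\int_{(0,s)}e^{-d_0(s-u)}\,G(du).
\]

\begin{theorem}\label{exact}
Assume \eqref{rates}, and fix $k\ge1$ and $t>0$ with $d_k>0$ and $G(t)<1$. Then
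\eqref{M} holds if and only if, for $i=1,\dots,k$ and Lebesgue-almost every
$s\in(0,t)$,
\begin{equation}\label{crit}
(r_{i-1}-1)\,g(s)\ \ge\ r_0\cdots r_{i-1}\,(d_{i-1}-d_i)\,H(s).
\end{equation}
\end{theorem}

\begin{remark}
The strict form of \eqref{gaps} already appears in \cite{DS}, as the provisional
assumption (40). Under it, \eqref{M} is obtained there from a discrete-time model,
by shifting one arrival at a time and passing to a limit. A random change of time
is then used to remove the assumption, and this is the step that fails (see
Section~\ref{discussion}). Thus what is new in Theorem~\ref{main}\,a) is its proof,
which needs no discrete model, no limit and no time change, and which moves all
the arrivals at once.
\end{remark}

Section~\ref{factor} contains the one formula on which the note rests.
In Section~\ref{proofs} we read off from it Theorem~\ref{main}\,a) and the
counterexample, and then prove Theorem~\ref{exact} and Theorem~\ref{main}\,b).
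Section~\ref{discussion} discusses the time change of \cite{DS} and an application
to reliability.

Writing the posterior odds of a change as an integral of likelihood ratios is a
standard device in the Poisson disorder problem, where the rates do not depend on
the state. For that problem see \cite{GR,PS,HJ}, and for the odds formula with a
non-exponential prior see \cite[Eq.~(2.21)]{BS}. Lemma~\ref{bayes} adapts this device
to CPB processes. In the proof of Theorem~\ref{exact}, the idea of varying a single
arrival time comes from \cite[Proposition 3.1]{DS}. We know of no earlier correction
or simplification of \cite{DS}, and none of its results is used below.

\section{A factorization of the likelihood ratio}\label{factor}

For $i\ge1$ define
\[
\varphi_i(x)=
\begin{cases}
1, & x\le0,\\
r_{i-1}\,e^{(d_i-d_{i-1})x}, & x>0 .
\end{cases}
\]

\begin{lemma}\label{bayes}
For a history $h_t$ with $k$ arrivals,
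\begin{equation}\label{post}
P(U\le t\mid h_t)=\frac{Z(h_t)}{Z(h_t)+\overline G(t)},
\end{equation}
where
\begin{equation}\label{Z}
Z(h_t)=\int_{(0,t]}e^{-d_k(t-u)}\prod_{i=1}^k\varphi_i(t_i-u)\,G(du).
\end{equation}
\end{lemma}

\begin{proof}
Let $n(s)$ be the number of indices $i$ with $t_i\le s$. Given $U=u$, multiply the
conditional densities of the $k$ successive arrivals and the probability of no
further arrival up to $t$. This gives the likelihood of $h_t$,
\[
L(u)=\prod_{i=1}^k\lambda_{\mathbf 1(t_i>u)}(i-1)\cdot
\exp\Big(-\int_0^t\lambda_{\mathbf 1(s>u)}(n(s))\,ds\Big).
\]
For $u\ge t$ we have $L(u)=L(t)$. For $u\le t$, the telescoping identity
$d_{n(s)}=d_k-\sum_{i:\,t_i>s}(d_i-d_{i-1})$ gives
\[
\frac{L(u)}{L(t)}=\prod_{i:\,t_i>u}r_{i-1}\cdot\exp\Big(-\int_u^td_{n(s)}\,ds\Big)
=e^{-d_k(t-u)}\prod_{i=1}^k\varphi_i(t_i-u).
\]
By Bayes' formula, the law of $U$ given $h_t$ is proportional to
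$(L(u)/L(t))\,G(du)$. This measure has mass $Z(h_t)$ on $(0,t]$ and mass
$\overline G(t)$ on $(t,\infty)$.
\end{proof}

\begin{remark}
We always use the version \eqref{post} of the conditional probability. One could
instead count an arrival at time $u$ as coming after the change, so that
$\varphi_i(0)=r_{i-1}$. This affects only a null set of histories, and the next
proof is the same under either convention.
\end{remark}

\section{Monotonicity and proofs of Theorems \ref{main} and \ref{exact}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}\,a)]
Each $\varphi_i$ with $i\le k$ is positive and nondecreasing, because $r_{i-1}\ge1$
and $d_i\ge d_{i-1}$. So $h''_t\unrhd h'_t$ gives $Z(h''_t)\ge Z(h'_t)$ by
\eqref{Z}, and then $\mu_t(h''_t)\ge\mu_t(h'_t)$ by \eqref{post} and \eqref{mu}.
\end{proof}

The proof of the inequality is now complete. The rest of the section concerns what
happens without \eqref{gaps}.

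\begin{example}[A counterexample to Theorem 1 of \cite{DS}]\label{counter}
Take
\[
\overline G(u)=e^{-2u},\qquad \lambda_0(j)=1\ \ (j\ge0),\qquad
\lambda_1(0)=3,\qquad\lambda_1(j)=2\ \ (j\ge1).
\]
Then \eqref{rates} holds strictly, with $d_0=2$, $d_1=1$ and $r_0=3$. For
$h_t=\{T_1=s,\ T_2>t\}$, formula \eqref{Z} gives
\begin{align*}
Z(h_t)&=\int_0^se^{-(t-u)}\,3e^{-(s-u)}\,2e^{-2u}\,du
+\int_s^te^{-(t-u)}\,2e^{-2u}\,du\\
&=e^{-2t}\big[(6s+2)e^{t-s}-2\big].
\end{align*}
Therefore
\[
\mu_t(h_t)=2-\frac{1}{(6s+2)e^{t-s}-1}.
\]
The derivative of $(6s+2)e^{-s}$ is $(4-6s)e^{-s}$, so the intensity is
\emph{strictly decreasing} in $s$ for $2/3<s<t$. For instance, with $t=3$,
$t'_1=1$ and $t''_1=2$ we have $h''_t\unrhd h'_t$, and yet
\[
\mu_t(h''_t)=2-\frac1{14e-1}\ <\ 2-\frac1{8e^2-1}=\mu_t(h'_t).
\]
The decrease takes place on a whole interval, so no other version of the
conditional probability removes it.
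\end{example}

To prove Theorem~\ref{exact}, put, for $j\ge0$ and $0<t_1<\dots<t_j<s$,
\[
Y_j(t_1,\dots,t_j;s)=\int_{(0,s)}e^{-d_j(s-u)}\prod_{l=1}^j\varphi_l(t_l-u)\,G(du).
\]
Empty products equal $1$. Thus $Y_0=H$ and
$Z(h_t)=Y_k(t_1,\dots,t_k;t)+P(U=t)$. By bounded convergence,
\begin{equation}\label{limit}
Y_j(t_1,\dots,t_j;s)\longrightarrow r_0\cdots r_{j-1}\,H(s)
\qquad\text{as }t_1,\dots,t_j\uparrow s .
\end{equation}

\begin{lemma}\label{one}
Let $1\le i\le k$. Fix $t$ and all arrival times except $t_i$, and let
$I=(t_{i-1},t_{i+1})$, where $t_0=0$ and $t_{k+1}=t$. Then $Y_k(t_1,\dots,t_k;t)$ is
nondecreasing in $t_i\in I$ if and only if, for almost every $s\in I$,
\begin{equation}\label{local}
(r_{i-1}-1)\,g(s)\ \ge\ r_{i-1}(d_{i-1}-d_i)\,Y_{i-1}(t_1,\dots,t_{i-1};s).
\end{equation}
\end{lemma}

\begin{proof}
Write $t_i=s$ and $y(s)=Y_{i-1}(t_1,\dots,t_{i-1};s)$. In the integral defining
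$Y_k$, the contribution of $u\ge t_{i+1}$ does not depend on $s$. For $u<t_{i+1}$,
\[
e^{-d_k(t-u)}\prod_{l=i+1}^k\varphi_l(t_l-u)=Ce^{d_iu},
\]
where $C>0$ depends on neither $u$ nor $s$. Splitting the integral at $u=s$, we get
$Y_k=CF(s)+\text{const}$, with
\begin{align*}
F(s)&=r_{i-1}e^{(d_i-d_{i-1})s}A(s)+\int_{[s,t_{i+1})}e^{d_iu}\,G(du),\\
A(s)&=\int_{(0,s)}e^{d_{i-1}u}\prod_{l<i}\varphi_l(t_l-u)\,G(du)
=e^{d_{i-1}s}y(s).
\end{align*}
The last product equals $1$ for $u\in I$, so $dA(s)=e^{d_{i-1}s}G(ds)$ on $I$. The
product rule for Stieltjes integrals now gives $F(b)-F(a)=\nu([a,b))$ for $a<b$ in
$I$, where
\[
\nu(ds)=e^{d_is}\big[(r_{i-1}-1)\,G(ds)-r_{i-1}(d_{i-1}-d_i)\,y(s)\,ds\big].
\]
Hence $F$ is nondecreasing exactly when $\nu\ge0$ on $I$. The singular part of $\nu$
is nonnegative because $r_{i-1}\ge1$. Its absolutely continuous part is nonnegative
exactly when \eqref{local} holds almost everywhere.
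\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Since $d_k>0$ and $\overline G(t)>0$, property \eqref{M} says that $Y_k(\,\cdot\,;t)$
is nondecreasing for the order $\unrhd$. This is the same as being nondecreasing in
each arrival time separately. Indeed, we can pass from $h'_t$ to $h''_t$ by moving
the $k$-th arrival, then the $(k-1)$-th, and so on, and the arrivals stay strictly
ordered.

\emph{Necessity.} Assume \eqref{M} and fix $i$. Apply Lemma~\ref{one} to every
rational choice of the other arrival times, and discard the countably many
exceptional null sets. For each remaining $s\in(0,t)$, inequality \eqref{local}
holds for all rational $0<t_1<\dots<t_{i-1}<s$. Letting these times increase to $s$
and using \eqref{limit}, we obtain \eqref{crit}.

\emph{Sufficiency.} We show by induction on $k$, for all $t$ at once, that
\eqref{rates} and \eqref{crit} make $Y_k(\,\cdot\,;t)$ nondecreasing. For $k=0$ there
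is nothing to prove. Let $1\le i\le k$ and $s<t$. By the induction hypothesis
$Y_{i-1}(\,\cdot\,;s)$ is nondecreasing, so \eqref{limit} gives
\[
Y_{i-1}(t_1,\dots,t_{i-1};s)\le r_0\cdots r_{i-2}\,H(s).
\]
If $d_{i-1}>d_i$, this bound and \eqref{crit} imply \eqref{local} for almost every
$s$. If $d_{i-1}\le d_i$, then \eqref{local} holds because its right side is at most
$0$. Lemma~\ref{one} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\,b)]
If $G$ is exponential with rate $a$, then $H(s)=g(s)\int_0^se^{(a-d_0)v}\,dv$. By
Theorem~\ref{exact}, property \eqref{M} is then equivalent to
\begin{equation}\label{expo}
r_{i-1}-1\ \ge\ r_0\cdots r_{i-1}\,(d_{i-1}-d_i)\int_0^te^{(a-d_0)v}\,dv,
\qquad i=1,\dots,k .
\end{equation}
The integral tends to infinity with $a$. So if $d_{i-1}>d_i$ for some $i\le k$, then
\eqref{expo} fails for all large $a$.
\end{proof}

\section{Discussion and final remarks}\label{discussion}

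The shape of $\varphi_i$ shows that delaying the $i$-th arrival has two effects.
The arrival may move past the change point, which multiplies the likelihood ratio
by $r_{i-1}\ge1$. But the process also waits longer in state $i-1$ and less in state
$i$, and waiting in state $j$ is evidence against an earlier change at rate $d_j$.
When $d_{i-1}>d_i$ the two effects compete, and \eqref{crit} says when the first one
prevails.

The time change of \cite{DS} multiplies the time spent in state $j$ by a constant
$\gamma_j$, chosen so that the new gaps $d_j/\gamma_j$ increase. It sends the end
$t$ of the observation interval to
\[
\gamma_kt+\sum_{i=1}^k(\gamma_{i-1}-\gamma_i)\,t_i ,
\]
which depends on the history. Two histories on the same interval therefore become,
in general, histories on different intervals, and the inequality for increasing gaps
does not compare them.

The correction matters for the reliability models that motivate \cite{DS}.

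\begin{example}[Components in a changing environment]
Suppose that, given $U$, each of $n$ components fails independently, at a constant
rate $\rho_0>0$ before $U$ and at a constant rate $\rho_1>\rho_0$ afterwards. The
number of failures has rates $\lambda_0(j)=(n-j)\rho_0$ and
$\lambda_1(j)=(n-j)\rho_1$. Our proofs use only the rates of the states $0,\dots,k$,
so they apply for $1\le k<n$. Here the gaps $d_j=(n-j)(\rho_1-\rho_0)$ are strictly
\emph{decreasing}. If $U$ is exponential with rate $a$, then \eqref{expo} shows that
\eqref{M} holds if and only if
\[
\rho_0\Big(\frac{\rho_1}{\rho_0}\Big)^{k}
\int_0^te^{(a-n(\rho_1-\rho_0))v}\,dv\ \le\ 1 .
\]
This is true for small $t$. When $a\ge n(\rho_1-\rho_0)$ it is false for all large
$t$, and earlier failures can then indicate a higher present risk than recent ones.

Suppose instead that the survivors share a load in such a way that the total
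failure rate $\lambda_0(j)$ is nondecreasing for $j<n$, and that
$\lambda_1(j)=c\lambda_0(j)$ with $c\ge1$. Then \eqref{gaps} holds, and
Theorem~\ref{main}\,a) gives \eqref{M} for all $k<n$, all $t$ and all $G$.
\end{example}

\end{document}
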